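\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xt}{\tilde{\mathbf{X}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}
\title{A Logarithmic Bicriteria Approximation for Subspace Clustering of Well-Conditioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
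Subspace clustering (SC) seeks $K$ subspaces of dimension $d$ that minimize the sum of squared distances to the columns of a $D\times N$ matrix $\X$. The present paper introduces a randomized solver that sketches the data, solves a semidefinite program whose size does not depend on $N$ or $D$, and rounds its solution. For each fixed $\varepsilon>0$ it takes time $\mathcal O(\nnz(\X))+(N+D)\,\mathrm{poly}(Kd)$, and returns fewer than $2K$ subspaces, each of dimension at most $(1+\varepsilon)d$ and of total dimension at most $(1+\varepsilon)Kd$. Up to a numerical tolerance, their cost is $\mathcal O(\kappa\log K)$ times the optimum, where $\kappa=\sigma_1^2(\X)/\sigma_{Kd}^2(\X)$. For arbitrary data, a variant comes within $\mathcal O(\log K)$ of the best mutually orthogonal subspaces. Under the small-set expansion hypothesis, the order $\log K$ is optimal and the extra dimensions cannot be avoided, even when $\kappa=1$. For small $\varepsilon$, replacing $\kappa$ by any smaller power of $\kappa$ is NP-hard.
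\end{abstract}

\section{Introduction}
Large collections of images, trajectories and measurements are often described well by a few low-dimensional linear models. Subspace clustering (SC) is the task of finding these models together with the data that each one explains~\cite{vidal}. Its least-squares formulation contains both principal component analysis (PCA) and $K$-means. PCA can be solved exactly and $K$-means can be approximated efficiently. The general problem is much harder: it is NP-hard even to decide whether its optimal cost is zero~\cite{MT}.

Traganitis and Giannakis~\cite{TG} take this least-squares problem as their starting point, and obtain a fast solver by coding the data in a small random dictionary $\X\mb R$ and clustering the codes. Their analysis concerns the range of the dictionary, the representation error, and distances between codes. It leaves open a more basic question: \emph{can short codes be turned efficiently into a clustering whose cost is provably close to the optimum?}

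The goal of this paper is to answer this question when the leading singular values of the data are comparable, or when the benchmark subspaces are orthogonal. In both cases an approximation ratio of order $\log K$ is attained, provided that the dimensions may grow by a factor $1+\varepsilon$. For fixed $\varepsilon$, the running time is linear in the size of the data and polynomial in both the number $K$ and the dimension $d$ of the subspaces. No statistical model is imposed on the data or the noise. The main tool is a rounding scheme for a relaxation whose variables are noncommuting matrices. Conditional lower bounds show that the logarithm, the extra dimensions, and the dependence on conditioning are each needed.

Section~\ref{sec:prelim} states the problem and reviews related work. Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:perf} gives its guarantees, and Section~\ref{sec:hard} gives the lower bounds. Section~\ref{sec:conc} concludes. All proofs are collected in the Appendix.

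\noindent\textbf{Notation:} Bold lowercase and uppercase letters are vectors and matrices. The singular values of $\X$ are $\sigma_1\ge\sigma_2\ge\cdots$, its best rank-$r$ approximation is $\X_r$, and it has $\nnz(\X)$ nonzero entries. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. For symmetric $\mb Y$, the projector onto the eigenvectors with eigenvalue at least $\theta$ is $\mb 1[\mb Y\ge\theta]$. Logarithms are natural, and $z_+:=\max(z,0)$.

\section{Preliminaries}\label{sec:prelim}
\subsection{SC problem statement}
Let $\X=[\bm x_1,\dots,\bm x_N]$ be a real $D\times N$ matrix. The cost of a finite family $\mathcal F$ of linear subspaces is
\begin{equation}\label{eq:cost}
\cost(\X,\mathcal F):=\sum_{i=1}^N\min_{\mathcal S\in\mathcal F}\dist^2(\bm x_i,\mathcal S).
\end{equation}

\begin{definition}
An \emph{$(r,d)$-family} is a finite family of linear subspaces whose dimensions are at most $d$ and sum to at most $r$. The least cost of an $(r,d)$-family is $\OPT(\X)$. The least cost of one with mutually orthogonal members is $\OPT_\perp(\X)$.
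\end{definition}

Throughout, $K\ge2$ and $1\le d\le r\le Kd$ are integers, and $r\le\min(D,N)$, after padding $\X$ with zeros if necessary. Any $K$ subspaces of dimension $d$ form a $(Kd,d)$-family. Smaller $r$ accommodates subspaces of unequal dimensions. Affine models are also covered, because an affine subspace of dimension $d-1$ lies in a linear one of dimension $d$.

The relevant condition number is
\begin{equation}
\kappa:=\sigma_1^2/\sigma_r^2 .
\end{equation}
For noise-free data spanning subspaces of total dimension $r$, it is finite exactly when the subspaces are independent. It grows as they approach dependence, or as their directions carry very unequal energy. It can be computed without knowing the clusters.

\subsection{Prior work}
Self-expressive methods~\cite{SSC,LRR,LSR} build an affinity graph and partition it spectrally. The theory of these methods, and that of the $K$-subspaces iteration, concerns recovery of a planted model under geometric or distributional conditions; see e.g.~\cite{SC12,KSS}. It does not provide an approximation ratio for \eqref{eq:cost}.

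In the algorithms literature the problem is called projective clustering. A $(1+\varepsilon)$-approximation can be found in time $D(N/\varepsilon)^{\mathrm{poly}(K,d,1/\varepsilon)}$~\cite{DRVW}. The bicriteria schemes of~\cite{FFSS,FL} use a number of subspaces that grows with $\log N$, and their size or running time is exponential in $d$. Coresets and random projections~\cite{FSS,KR,CWa} shrink an instance but leave it to be solved. No earlier method polynomial in both $K$ and $d$ appears to give a comparable relative error with $\mathcal O(K)$ subspaces of dimension $\mathcal O(d)$, even when $\X\X^\top=\I$.

The closest techniques come from graph partitioning: spreading constraints~\cite{KNS}, and Gaussian threshold rounding by orthogonal separators~\cite{CMM}. Makarychev, Makarychev, Shan and Vijayaraghavan~\cite{MMSV} showed that small buffers of vertices replace the square-root loss in higher-order Cheeger inequalities by a logarithmic factor. Extra dimensions play the role of their buffers here. Sinop~\cite{Sinop} rounds a subspace to one spanned by cluster indicators. In those works the objects being divided are given coordinates. In SC the directions to be divided are themselves unknown, so the variables of the relaxation do not commute.

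Several tools for handling this are borrowed. The relaxation resembles that of the noncommutative Grothendieck problem~\cite{NRV}. Proposition~\ref{prop:white} is an analogue of the bound on the ``pretty good measurement''~\cite{BK}. Averaging spectral projectors over a uniform threshold goes back to Connes~\cite{Connes}. Lemmas~\ref{lem:mgf} and~\ref{lem:union} are known~\cite{Buch,Gao,OV}, and their short proofs are included.

\section{Subspace Clustering from Sketched Codes}\label{sec:alg}
\subsection{Sketching the data}
The first step finds a factorization $\Xt=\mb U\tilde{\bm\Sigma}\mb V^\top$ such that
\begin{equation}\label{eq:sketch}
\|\X-\Xt\|_F\le2\|\X-\X_r\|_F .
\end{equation}
Here $\mb U$ and $\mb V$ have $r$ orthonormal columns, and $\tilde{\bm\Sigma}$ is diagonal, nonnegative and nonincreasing. By~\cite{CW}, such a factorization is obtained from a sparse random dictionary $\X\mb R$, with probability at least $9/10$, in time $\mathcal O(\nnz(\X))+(N+D)\,\mathrm{poly}(r)$.

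The data are then replaced by an $r\times N$ code matrix $\A=[\bm a_1,\dots,\bm a_N]$. The \emph{whitened codes} are $\A=\mb V^\top$, and the \emph{plain codes} are $\A=\tilde{\bm\Sigma}\mb V^\top$. Zero codes are assigned to the zero subspace and ignored below. For the others, put $\hat{\bm a}_i:=\bm a_i/\|\bm a_i\|$.

\subsection{A semidefinite relaxation}
For a finite list of symmetric $r\times r$ matrices $\mb H_t$, define $\eta_i:=1-\sum_t(\hat{\bm a}_i^\top\mb H_t\hat{\bm a}_i)^2$, and consider
\begin{equation}\label{eq:sdp}
\begin{aligned}
\SDP(\A):=\min_{\{\mb H_t\}}\quad&\sum_i\|\bm a_i\|^2\eta_i\\
\text{s.to}\quad&\sum_t\mb H_t^2\preceq\I,\qquad
\Big\|\sum_tc_t\mb H_t\Big\|_F^2\le d\|\bm c\|^2\quad\forall\bm c .
\end{aligned}
\end{equation}
The first constraint gives $0\le\eta_i\le1$. The intended solution consists of the projectors onto orthogonal subspaces of dimension at most $d$.

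Problem \eqref{eq:sdp} is a semidefinite program in $\bm\Gamma:=\sum_t\mathrm{vec}(\mb H_t)\mathrm{vec}(\mb H_t)^\top$, viewed as an operator on symmetric matrices. The objective and the first constraint are affine in $\bm\Gamma$, and the second reads $\mb 0\preceq\bm\Gamma\preceq d\I$. The feasible set is bounded and contains a ball of radius $1/\mathrm{poly}(r)$ around $\I/(2r)$. Hence the ellipsoid method finds a feasible point within $\delta'\|\A\|_F^2$ of the optimum in time $\mathrm{poly}(r,\log(1/\delta'))$. Factoring $\bm\Gamma$ recovers the $\mb H_t$.

\begin{definition}
A \emph{measurement} is a finite list of matrices $\mb E_k\succeq\mb 0$ with $\sum_k\mb E_k\preceq\I$ and $\tr\mb E_k\le d$. Its \emph{error} on $\A$ is $\sum_i\min_k\bm a_i^\top(\I-\mb E_k)\bm a_i$.
\end{definition}

\begin{proposition}\label{prop:relax}
$\SDP(\A)$ is at most twice the error of any measurement on $\A$.
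\end{proposition}

Projectors onto nonorthogonal subspaces do not form a measurement. The next proposition shows that whitening removes this obstacle.

\begin{proposition}\label{prop:white}
Suppose that $\A\A^\top=\I_r$. For every $(r,d)$-family $\mathcal F$ in $\mathbb R^r$, some measurement has error at most $2\cost(\A,\mathcal F)$. In particular, $\SDP(\A)\le4\OPT(\A)$.
\end{proposition}

\begin{remark}
The codes enter \eqref{eq:sdp} only through $\sum_i\bm a_i^{\otimes4}/\|\bm a_i\|^2$. This tensor can be accumulated in one pass over the codes, or summed across computing nodes.
\end{remark}

\subsection{Obtaining subspaces and cluster assignments}
Fix $\varepsilon\in(0,1]$ and $s\in[1+\varepsilon,K]$. The output will be an $(sr,(1+\varepsilon)d)$-family. Set
\[
\zeta:=\varepsilon/20,\qquad\alpha:=s^{1/4}.
\]

Alg.~\ref{alg:round} performs a sequence of independent \emph{trials}. Each trial exponentiates a Gaussian combination of the $\mb H_t$, and captures the codes whose score exceeds a random threshold $\theta$. Two spectral projectors are formed, one on each side of $\theta$. The outer projector $\mb O$ supplies a subspace for the captured codes. The inner projector $\mb P$ marks directions that later trials need not pay for again. The gap between them uses extra dimensions, and in return makes the error linear in $\eta_i$. The complete scheme is Alg.~\ref{alg:main}.

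\begin{algorithm}[ht]
\caption{Rounding a feasible solution of \eqref{eq:sdp}}\label{alg:round}
\begin{algorithmic}[1]
\State $\mb F\gets\I_r$.
\For{phases $\ell=1,2,\dots$, while some code is unassigned}
\State $\beta\gets\zeta^{-1}\sqrt{8\log(K\ell/\zeta)}$ and $\theta_0\gets\exp((1/2-3\zeta)\beta^2)$.
\State Assign to the zero subspace every unassigned $i$ with $\beta^2\eta_i>\log\alpha$.\label{st:drop}
\For{each of $\lceil4\alpha e^{\beta^2}\rceil$ trials}
\State Draw $\bm g\sim\mathcal N(\bm0,\I)$, and draw $\theta$ uniformly from $[0,e^{\beta^2}]$.
\State $\mb G\gets\sum_tg_t\mb H_t$, \ $\mb Y\gets e^{-\beta^2/2}\exp(\beta\mb G)$, \ $y_i\gets\exp(\beta\hat{\bm a}_i^\top\mb G\hat{\bm a}_i-\beta^2/2)$.
\If{$\theta\ge\alpha\theta_0$ and $\mathrm{rank}\,\mb1[\mb Y\ge\theta_0]\le(1+\varepsilon)d$}\label{st:valid}
\State $\mb O\gets\mb1[\mb Y\ge\theta/\alpha]$ and $\mb P\gets\mb1[\mb Y\ge\alpha\theta]$.
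\State Output $\mathcal S:=\mathrm{range}\,\mb1[\mb F^\top\mb O\mb F\ge1-\zeta]$.
\State Assign to $\mathcal S$ every unassigned $i$ with $y_i\ge\theta$.
\State $\mb F\gets(\I-\mb P)\mb F$.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{SC from sketched codes}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\Xt$ as in \eqref{eq:sketch}, and form the whitened or the plain codes $\A$.
\State Solve \eqref{eq:sdp}.
\State Run Alg.~\ref{alg:round} independently $\lceil3/\zeta\rceil$ times. Among the runs of total dimension at most $sr$, keep the one whose assignment costs least on $\A$. If there is none, return the zero subspace.\label{st:best}
\State For each cluster, return the subspace of the same dimension that best fits its columns of $\Xt$.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sec:perf}
The following theorem is the core of the analysis. It holds for arbitrary codes.

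\begin{theorem}\label{thm:round}
Let $\{\mb H_t\}$ be feasible for \eqref{eq:sdp}. Every subspace output by Alg.~\ref{alg:round} has dimension at most $(1+\varepsilon)d$, and their expected total dimension is at most $(1+3\zeta)\sqrt s\,r$. The subspace $\mathcal S(i)$ assigned to code $i$ satisfies
\[
\Ex\dist^2(\hat{\bm a}_i,\mathcal S(i))=\mathcal O\Big(\frac{\log(K/\varepsilon)}{\varepsilon^3\log s}\Big)\,\eta_i .
\]
For fixed $\varepsilon$, the expected running time is $N\,\mathrm{poly}(Kd)$.
\end{theorem}

Running times count real arithmetic operations, with an eigendecomposition of order $m$ charged $\mathrm{poly}(m)$. In what follows, $c$ is an absolute constant, $\delta\in(0,1)$ is a numerical tolerance, and
\[
\Lambda:=\frac{\log(K/\varepsilon)}{\varepsilon^4\log s}.
\]
For fixed $\varepsilon$, this is $\mathcal O(\log K/\log s)$.

\begin{theorem}[Well-conditioned data]\label{thm:main}
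Let $\X$ have rank at least $r$. With whitened codes, Alg.~\ref{alg:main} returns an $(sr,(1+\varepsilon)d)$-family $\hat{\mathcal F}$ such that, with probability at least $4/5$,
\[
\cost(\X,\hat{\mathcal F})\le c\,\kappa\Lambda\OPT(\X)+\delta\|\X\|_F^2 .
\]
For fixed $\varepsilon$, its expected running time is
\[
\mathcal O(\nnz(\X))+(N+D)\,\mathrm{poly}(Kd)+\mathrm{poly}(Kd,\log(1/\delta)).
\]
\end{theorem}

If the benchmark subspaces are orthogonal, the condition number disappears. The clusters may then be arbitrarily unbalanced and anisotropic.

\begin{theorem}[Orthogonal subspaces]\label{thm:orth}
Let $\X$ be arbitrary. With plain codes, Alg.~\ref{alg:main} returns in the same time an $(sr,(1+\varepsilon)d)$-family $\hat{\mathcal F}$ such that, with probability at least $4/5$,
\[
\cost(\X,\hat{\mathcal F})\le c\,\Lambda\OPT_\perp(\X)+\delta\|\X\|_F^2 .
\]
\end{theorem}

The number of subspaces is controlled by merging.

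\begin{corollary}\label{cor:merge}
Let $r=Kd$ and $s=1+\varepsilon$. Without increasing its cost, $\hat{\mathcal F}$ can be merged into fewer than $2K$ subspaces of dimension at most $(1+\varepsilon)d$, or into $K$ subspaces of dimension at most $2(1+\varepsilon)d$. In both cases the total dimension is at most $(1+\varepsilon)Kd$.
\end{corollary}

For noisy data in high dimension, most of $\OPT(\X)$ may be the PCA residual, which no $(r,d)$-family can avoid. Given a spectral gap, the ratio multiplies only the remainder.

\begin{corollary}\label{cor:excess}
Suppose that $\sigma_r>\sigma_{r+1}$, and let $\tau:=\|\X-\X_r\|_F^2$. If Alg.~\ref{alg:main} uses the exact truncation $\Xt=\X_r$ and whitened codes, then with probability at least $4/5$,
\[
\cost(\X,\hat{\mathcal F})\le\tau+\frac{c\,\Lambda\,\sigma_1^2}{\sigma_r^2-\sigma_{r+1}^2}\big(\OPT(\X)-\tau\big)+\delta\|\X\|_F^2 .
\]
\end{corollary}

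\section{Limits of Approximation}\label{sec:hard}
The small-set expansion hypothesis (SSEH)~\cite{RS} is the following conjecture. For every $\xi>0$ there is $\mu>0$ such that it is NP-hard to distinguish regular graphs with a vertex set of relative size $\mu$ and expansion at most $\xi$ from those in which all such sets have expansion at least $1-\xi$.

\begin{theorem}\label{thm:hard}
Let $r=Kd$.
\begin{enumerate}
\item[(a)] Assume SSEH, and fix $s\ge1$ and $K>(120s)^8$. It is NP-hard to find an $(sr,sd)$-family of cost at most $\frac{\log K}{65\log(120s)}\OPT_\perp(\X)$, even when $\kappa=1$.
\item[(b)] Assume SSEH, and fix any $C\ge1$. It is NP-hard to find an $(r,d)$-family of cost at most $C\OPT_\perp(\X)$, even when $\kappa=1$ and $K=2$.
\item[(c)] There is $\varepsilon_0>0$ such that, for every $\gamma\in(0,1)$, it is NP-hard to find a $((1+\varepsilon_0)r,(1+\varepsilon_0)d)$-family of cost at most $K\kappa^{1-\gamma}\OPT(\X)$, even when $d=2$.
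\end{enumerate}
\end{theorem}

Since $\OPT\le\OPT_\perp$, parts (a) and (b) apply to both Theorems~\ref{thm:main} and~\ref{thm:orth}. Suppose that the dimensions may grow by a factor $s\ge2$, and that $K>(120s)^8$. Under SSEH, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in polynomial time on data with bounded $\kappa$ is then $\Theta(\log K/\log s)$.

\section{Conclusions and future work}\label{sec:conc}
Short codes suffice to approximate the SC objective within a logarithmic factor, with slightly enlarged dimensions, when the data are well conditioned or the benchmark subspaces are orthogonal. Under SSEH the logarithm is optimal.

The contribution is theoretical. Alg.~\ref{alg:round} uses $K^{\mathcal O(1/\varepsilon^2)}$ trials with a large constant in the exponent, and no numerical tests are reported. A practical implementation is one direction for future work. Another is to remove $\kappa$ for nonorthogonal subspaces that are far from dependent. Theorem~\ref{thm:hard}(c) does not rule this out, because its instances use dependent subspaces.

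\appendices
\section{Technical proofs}
\subsection{Supporting Lemmata}
\begin{lemma}[cf.~\cite{Buch}]\label{lem:mgf}
Let $\mb H_t$ be symmetric with $\sum_t\mb H_t^2\preceq\I$, and let $\mb G=\sum_tg_t\mb H_t$ with $\bm g\sim\mathcal N(\bm0,\I)$. For $b\ge0$,
\[
\Ex\exp(b\mb G)\preceq e^{b^2/2}\I,\qquad\Ex\,\mb1[\mb G\ge b]\preceq e^{-b^2/2}\I .
\]
\end{lemma}
\begin{proof}
Odd moments of $\mb G$ vanish. By Wick's formula, $\Ex\mb G^{2p}$ is a sum over the $(2p-1)!!$ pairings of $2p$ positions. A pairing contributes $\sum\mb H_{t_1}\cdots\mb H_{t_{2p}}$, summed over indices that agree on each pair.

The map $\bm v\mapsto\sum_t\mb H_t\bm v\otimes\bm e_t$ is a contraction, and so is its adjoint $\bm v\otimes\bm e_t\mapsto\mb H_t\bm v$. Read the product from right to left. At the first position of a pair, apply the map to create a new tensor factor. At the second, apply the adjoint to that factor. This expresses the contribution as a product of contractions. Hence $\Ex\mb G^{2p}\preceq(2p-1)!!\,\I$, and summing the exponential series gives the first claim. The second follows from $\mb1[\mb G\ge b]\preceq e^{-b^2}\exp(b\mb G)$.
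\end{proof}

\begin{lemma}[\cite{Gao}; proof from~\cite{OV}]\label{lem:union}
For a unit vector $\bm a$ and orthogonal projectors $\bm\Pi_1,\dots,\bm\Pi_m$,
\[
1-\|\bm\Pi_m\cdots\bm\Pi_1\bm a\|^2\le4\sum_j\|(\I-\bm\Pi_j)\bm a\|^2 .
\]
\end{lemma}
\begin{proof}
Put $\bm v_0=\bm a$ and $\bm v_j=\bm\Pi_j\bm v_{j-1}$. The left side equals $h:=\sum_j\|(\I-\bm\Pi_j)\bm v_{j-1}\|^2$. By Cauchy--Schwarz,
\[
\frac h2\le1-\bm a^\top\bm v_m=\sum_j\bm a^\top(\I-\bm\Pi_j)\bm v_{j-1}\le\sqrt h\,\Big(\sum_j\|(\I-\bm\Pi_j)\bm a\|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

The next three lemmata concern one trial in phase $\ell$. Call the trial \emph{valid} if it passes the test in step~\ref{st:valid} of Alg.~\ref{alg:round}, and set $\mb O=\mb P=\mb0$ otherwise. It \emph{captures} $i$ if it is valid and $y_i\ge\theta$. The parameters satisfy
\begin{equation}\label{eq:par}
e^{-\zeta^2\beta^2/2}=\Big(\frac{\zeta}{K\ell}\Big)^4,\qquad
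\zeta\beta^2\ge\log(2\alpha),\qquad
\mb1[\mb Y\ge\theta_0]=\mb1[\mb G\ge(1-3\zeta)\beta].
\end{equation}

Fix a code $i$ with $\beta^2\eta_i\le\log\alpha$. Write $\bm a=\hat{\bm a}_i$, $y=y_i$, $q=\beta^2\eta_i/2$, and $u_t=\bm a^\top\mb H_t\bm a$. Then $\|\bm u\|^2=1-\eta_i\ge1-\zeta$, and
\[
y=\exp(\beta\bm u^\top\bm g-\beta^2/2),\qquad\Ex y=e^{-q}.
\]
Define the tilted expectation $\tilde\Ex[\,\cdot\,]:=e^q\,\Ex[y\,\cdot\,]$. Under the tilted law, $\bm g=\beta\bm u+\bm g'$ with $\bm g'\sim\mathcal N(\bm0,\I)$.

\begin{lemma}\label{lem:cap}
The trial captures $i$ with probability $p\ge e^{-q-\beta^2}/4$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $2\alpha\theta_0\le y\le e^{\beta^2}$ and the rank test is passed. Its tilted probability is bounded first.

Under the tilted law, $\log y=\beta^2\|\bm u\|^2+\beta\bm u^\top\bm g'-\beta^2/2$. By \eqref{eq:par}, $|\bm u^\top\bm g'|\le\zeta\beta$ with probability at least $3/4$. In that case $\log\theta_0+\zeta\beta^2\le\log y\le\beta^2$, so $y$ lies in the required interval.

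Next, $\mb G=\beta\sum_tu_t\mb H_t+\mb G'$, where $\mb G'=\sum_tg'_t\mb H_t$. By the second constraint of \eqref{eq:sdp}, at most $d/(1-4\zeta)^2\le(1+12\zeta)d$ eigenvalues of $\sum_tu_t\mb H_t$ reach $1-4\zeta$. By Lemma~\ref{lem:mgf}, the expected number of eigenvalues of $\mb G'$ that reach $\zeta\beta$ is at most $re^{-\zeta^2\beta^2/2}\le\zeta d/4$. With probability at least $3/4$ there are thus at most $\zeta d$ of them. Weyl's inequality then shows that at most $(1+13\zeta)d\le(1+\varepsilon)d$ eigenvalues of $\mb G$ reach $(1-3\zeta)\beta$.

Hence $\mathcal E$ has tilted probability at least $1/2$. On $\mathcal E$, every $\theta\in[\alpha\theta_0,y]$ leads to capture, and this interval has length at least $y/2$. Therefore $p\ge e^{-\beta^2}\Ex[y1_{\mathcal E}]/2\ge e^{-q-\beta^2}/4$.
\end{proof}

\begin{lemma}\label{lem:loss}
Define the \emph{loss} $L$ as $\|(\I-\mb O)\bm a\|^2$ if the trial captures $i$, and as $\|\mb P\bm a\|^2$ otherwise. Then $\Ex L\le8qp/\log\alpha$.
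\end{lemma}
\begin{proof}
Given $\bm g$, let $(\lambda_j,\bm v_j)$ be the eigenpairs of $\mb Y$. Let $\nu$ be the probability measure that puts mass $(\bm v_j^\top\bm a)^2$ at $w_j:=\log(\lambda_j/y)$. Since $\bm a^\top(\log\mb Y)\bm a=\log y$, and by Lemma~\ref{lem:mgf},
\begin{equation}\label{eq:mom}
\int w\,d\nu=0,\qquad\tilde\Ex\int e^w\,d\nu=e^q\,\Ex[\bm a^\top\mb Y\bm a]\le e^q .
\end{equation}

Put $b:=\log\alpha$, so that $0\le q\le b/2$. The vector $\bm v_j$ contributes to $L$ only if $\alpha\lambda_j<\theta\le y$ or $y<\theta\le\lambda_j/\alpha$. These intervals have total length $y\,\phi(w_j)$, where
\[
\phi(w):=(1-e^{w+b})_++(e^{w-b}-1)_+ .
\]
Averaging over $\theta$ and $\bm g$ gives
\begin{equation}\label{eq:L}
\Ex L\le e^{-q-\beta^2}\,\tilde\Ex\int\phi\,d\nu .
\end{equation}

Let $\psi(v):=e^v-1-v\ge0$. We claim that $\phi(w)\le2\psi(v)/b$ for $v:=w-q$. If $|w|\le b$, then $\phi(w)=0$. If $w<-b$, then $v\le w$, and
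\[
\psi(v)\ge\int_v^{v+b}(1-e^z)\,dz\ge b(1-e^{v+b})\ge b\,\phi(w).
\]
If $w>b$, then $v-b/2\ge w-b>0$, and
\[
\psi(v)\ge\int_{v-b/2}^{v}(e^z-1)\,dz\ge\frac b2(e^{v-b/2}-1)\ge\frac b2\phi(w).
\]
This proves the claim. By \eqref{eq:mom}, $\tilde\Ex\int\psi(w-q)\,d\nu\le q$. Thus \eqref{eq:L} is at most $2qe^{-q-\beta^2}/b$, and Lemma~\ref{lem:cap} completes the proof.
\end{proof}

\begin{lemma}\label{lem:dim}
$\Ex\mb O\preceq\alpha^2\,\Ex\mb P+\alpha^3e^{-\beta^2}\big(\zeta/(K\ell)\big)^4\I$.
\end{lemma}
\begin{proof}
Fix $\bm g$ that passes the rank test, and an eigenvector of $\mb Y$ with eigenvalue $\lambda$. The sets of $\theta$ for which it lies in the range of $\mb O$ and of $\mb P$ have lengths
\[
l_O=\big(\min(\alpha\lambda,e^{\beta^2})-\alpha\theta_0\big)_+,\qquad
l_P=\big(\min(\lambda/\alpha,e^{\beta^2})-\alpha\theta_0\big)_+ .
\]
If $\lambda<\theta_0$, then $l_O=0$. Otherwise $l_O\le\alpha^2\min(\lambda/\alpha,e^{\beta^2})\le\alpha^2l_P+\alpha^3\theta_0$. If the rank test fails, both projectors vanish. Hence
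\[
\Ex\mb O\preceq\alpha^2\,\Ex\mb P+\alpha^3e^{-\beta^2}\theta_0\,\Ex\,\mb1[\mb Y\ge\theta_0].
\]
By Lemma~\ref{lem:mgf},
\[
\theta_0\,\Ex\,\mb1[\mb Y\ge\theta_0]\preceq\theta_0e^{-(1-3\zeta)^2\beta^2/2}\I=e^{-9\zeta^2\beta^2/2}\I ,
\]
and \eqref{eq:par} gives the claim.
\end{proof}

The last lemma is a known consequence of SSEH. Let $\Gamma_\rho(\mu)$ be the probability that two standard Gaussians with correlation $\rho$ both fall below their $\mu$-quantile. For a vertex set $\mathcal T$ of a regular graph, let $\mu(\mathcal T)$ be its relative size, and $\pi(\mathcal T)$ the fraction of ordered adjacent pairs with both ends in $\mathcal T$.

\begin{lemma}[\cite{RST}, in the form stated in~\cite{WAPL}]\label{lem:sse}
Assume SSEH, and fix an integer $K$ and $\xi,\gamma\in(0,1)$. It is NP-hard to distinguish the following cases for a regular graph.

\emph{Yes:} The vertices can be split into $K$ sets of equal size, each of expansion at most $2\xi$.

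\emph{No:} Every vertex set satisfies $\pi(\mathcal T)\le\Gamma_{1-\xi/2}(\mu(\mathcal T))+\gamma$.
\end{lemma}

Two standard Gaussian estimates will accompany it. Hypercontractivity gives $\Gamma_\rho(\mu)\le\mu^{2/(1+\rho)}$, and hence $\Gamma_{1-\xi/2}(\mu)\le\mu^{1+\xi/4}$. Also, $\mu-\Gamma_{1-\xi/2}(\mu)=\Omega(\sqrt\xi)$ uniformly for $\mu\in[0.2,0.6]$. Indeed, the first Gaussian lies within $\sqrt\xi$ below the quantile with probability $\Omega(\sqrt\xi)$, and the second then exceeds the quantile with probability $\Omega(1)$.

\subsection{Main proofs}
\begin{proof}[Proof of Proposition~\ref{prop:relax}]
Take $\mb H_k=\mb E_k$. Then $\sum_k\mb E_k^2\preceq\sum_k\mb E_k\preceq\I$. The symmetric matrix with entries $\tr(\mb E_k\mb E_l)$ is entrywise nonnegative, and its $k$th row sums to at most $\tr\mb E_k\le d$. Its spectral norm is therefore at most $d$, which is the second constraint. Finally, $z:=\max_k\hat{\bm a}_i^\top\mb E_k\hat{\bm a}_i$ satisfies $\eta_i\le1-z^2\le2(1-z)$.
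\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:white}]
Let the members of $\mathcal F$ have projectors $\bm\Pi_k$ and dimensions $d_k$, and assign each code to a nearest member. Let $\mb J_k$ be the $N\times N$ coordinate projector of cluster $k$, and $\mb Q_k$ the projector onto the row space of $\bm\Pi_k\A\mb J_k$. Then $\mb Q_k\preceq\mb J_k$, the rank of $\mb Q_k$ is at most $d_k$, and
\begin{equation}\label{eq:Q}
\|\A\mb J_k-\A\mb Q_k\|_F\le\|\A\mb J_k-\bm\Pi_k\A\mb J_k\|_F .
\end{equation}

Put $\mb E_k:=\A\mb Q_k\A^\top$. Since $\sum_k\mb E_k\preceq\I$ and $\mb E_k$ has rank at most $d_k$, this is a measurement. By \eqref{eq:Q} and $\|\A\|_F^2=r$, we have $\sum_k\tr\mb E_k\ge r-\cost(\A,\mathcal F)$. Moreover,
\[
\sum_{i\in\text{cluster }k}\bm a_i^\top\mb E_k\bm a_i=\tr(\mb E_k\A\mb J_k\A^\top)\ge\tr\mb E_k^2\ge2\tr\mb E_k-d_k ,
\]
where the last step applies $\lambda^2\ge2\lambda-1$ to the nonzero eigenvalues. The error is therefore at most $r-2(r-\cost(\A,\mathcal F))+\sum_kd_k\le2\cost(\A,\mathcal F)$. The last assertion follows from Proposition~\ref{prop:relax}.
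\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let the trials continue forever, which changes no assignment and can only add subspaces. Index them by $j$, and let $\mb F_j$ be the value of $\mb F$ before trial $j$. This matrix is a contraction and is independent of that trial. Put $\mb M_j:=\mb F_j^\top\mb O_j\mb F_j$, so that $\mb0\preceq\mb M_j\preceq\I$.

\emph{Dimensions.} In a valid trial $\theta/\alpha\ge\theta_0$, so $\dim\mathcal S_j\le\mathrm{rank}\,\mb O_j\le(1+\varepsilon)d$. Also $\dim\mathcal S_j\le\tr\mb M_j/(1-\zeta)$. The inner projectors telescope:
\[
\sum_j\mb F_j^\top\mb P_j\mb F_j=\sum_j\big(\mb F_j^\top\mb F_j-\mb F_{j+1}^\top\mb F_{j+1}\big)\preceq\I .
\]
Phase $\ell$ has at most $5\alpha e^{\beta^2}$ trials, and $\alpha^4\le K$. By Lemma~\ref{lem:dim},
\[
\Ex\sum_j\tr\mb M_j\le\alpha^2r+\sum_{\ell\ge1}5K\Big(\frac\zeta{K\ell}\Big)^4r\le(\alpha^2+\zeta)r .
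\]
Dividing by $1-\zeta$ gives at most $(1+3\zeta)\sqrt s\,r$.

\emph{Distances.} Suppose that code $i$ is assigned in trial $j$. Apply Lemma~\ref{lem:union} to $\I-\mb P_1,\dots,\I-\mb P_{j-1},\mb O_j$. With $L_l$ the loss in trial $l$, this gives
\begin{equation}\label{eq:dist}
\dist^2(\hat{\bm a}_i,\mathcal S_j)\le\frac{1-\hat{\bm a}_i^\top\mb M_j\hat{\bm a}_i}{\zeta}\le\frac4\zeta\sum_{l\le j}L_l .
\end{equation}

Let $q_\ell=4\zeta^{-2}\eta_i\log(K\ell/\zeta)$ be the value of $q$ in phase $\ell$. If $q_\ell\le(\log\alpha)/2$, Lemma~\ref{lem:cap} shows that some trial of that phase captures $i$ with probability at least $1-1/e$. Otherwise $i$ is assigned in step~\ref{st:drop}. So $i$ enters phase $\ell$ unassigned with probability at most $2^{1-\ell}$.

Consider a phase of the first kind, and let $\omega_j$ be the probability that $i$ is unassigned just before trial $j$. By independence and Lemma~\ref{lem:loss}, the expected loss that $i$ accumulates in this phase, up to its assignment, is
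\[
\sum_j\omega_j\,\Ex L_j\le\frac{8q_\ell}{\log\alpha}\sum_j\omega_jp\le\frac{8q_\ell}{\log\alpha}\,2^{1-\ell}.
\]
Here $\sum_j\omega_jp$ is the probability that $i$ is assigned during the phase. In a phase of the second kind, assignment to the zero subspace costs $1<2q_\ell/\log\alpha$. Together with \eqref{eq:dist}, these bounds give
\[
\Ex\dist^2(\hat{\bm a}_i,\mathcal S(i))\le\Big(\frac{32}\zeta+2\Big)\sum_{\ell\ge1}\frac{2^{1-\ell}q_\ell}{\log\alpha}=\mathcal O\Big(\frac{\log(K/\varepsilon)}{\varepsilon^3\log s}\Big)\eta_i .
\]

\emph{Time.} Phase $\ell$ has $(K\ell/\zeta)^{\mathcal O(1/\zeta^2)}$ trials. Each takes $\mathrm{poly}(r)$ time per code entering the phase, and the expected number of such codes is at most $2^{1-\ell}N$. For fixed $\varepsilon$, the sum over $\ell$ is $N\,\mathrm{poly}(Kd)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:orth}]
Since $\sqrt s\ge1+6\zeta$, Markov's inequality shows that one run of Alg.~\ref{alg:round} exceeds total dimension $sr$ with probability at most $(1+3\zeta)/(1+6\zeta)\le1-2\zeta$. Its cost exceeds $1/\zeta$ times its expectation with probability at most $\zeta$. So a run avoids both events with probability at least $\zeta$, and some run in step~\ref{st:best} does so with probability at least $1-e^{-3}$. Assume that this happens and that \eqref{eq:sketch} holds. The joint probability exceeds $4/5$.

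Fix the clusters and dimensions of the selected run. For a matrix $\mb Z$ with $N$ columns, let $f(\mb Z)$ be its Frobenius distance to the matrices in which each cluster has rank at most its assigned dimension. By Theorem~\ref{thm:round},
\begin{equation}\label{eq:f}
f(\A)^2=\mathcal O(\Lambda)\big(\SDP(\A)+\delta'\|\A\|_F^2\big).
\end{equation}
The functions $f$, $\sqrt{\OPT}$ and $\sqrt{\OPT_\perp}$ are distances to sets of matrices, and hence $1$-Lipschitz. The first two grow by a factor of at most $\|\mb T\|$ under a linear map $\mb Z\mapsto\mb T\mb Z$.

Put $\Delta:=\|\X-\Xt\|_F$. An $(r,d)$-family spans at most $r$ dimensions, so $\Delta\le2\sqrt{\OPT(\X)}$. The last step of Alg.~\ref{alg:main} ensures that
\begin{equation}\label{eq:out}
\cost(\X,\hat{\mathcal F})^{1/2}\le\Delta+f(\Xt).
\end{equation}

\emph{Whitened codes.} Obtain $\bm\Sigma^\circ$ by moving each diagonal entry of $\tilde{\bm\Sigma}$ to the nearest point of $[\sigma_r,\sigma_1]$, and put $\X^\circ:=\mb U\bm\Sigma^\circ\mb V^\top$. This interval contains $\sigma_1,\dots,\sigma_r$. Mirsky's inequality $\sum_j(\sigma_j(\X)-\sigma_j(\Xt))^2\le\Delta^2$ therefore gives $\|\X^\circ-\Xt\|_F\le\Delta$. Since $\A=(\bm\Sigma^\circ)^{-1}\mb U^\top\X^\circ$,
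\[
\sqrt{\OPT(\A)}\le\frac{\sqrt{\OPT(\X)}+2\Delta}{\sigma_r}\le\frac{5\sqrt{\OPT(\X)}}{\sigma_r}.
\]
By Proposition~\ref{prop:white}, $\SDP(\A)\le100\OPT(\X)/\sigma_r^2$. In the other direction, $f(\Xt)\le\Delta+f(\X^\circ)\le\Delta+\sigma_1f(\A)$. Substitute these bounds in \eqref{eq:f} and \eqref{eq:out}, and note that $\kappa\Lambda\ge1$ and $\sigma_1^2\|\A\|_F^2\le r\|\X\|_F^2$. Theorem~\ref{thm:main} follows when $\delta'$ is a small constant multiple of $\delta/(r\Lambda)$.

\emph{Plain codes.} Let $\bm\Pi_k$ be the projectors of an optimal orthogonal family for $\Xt=\mb U\A$. The matrices $\mb U^\top\bm\Pi_k\mb U$ form a measurement, and its error on $\A$ is $\OPT_\perp(\Xt)\le9\OPT_\perp(\X)$. By Proposition~\ref{prop:relax}, $\SDP(\A)\le18\OPT_\perp(\X)$. Also $f(\Xt)=f(\A)$ and $\|\A\|_F\le3\|\X\|_F$. Theorem~\ref{thm:orth} now follows from \eqref{eq:f} and \eqref{eq:out}.

Forming \eqref{eq:sdp} and fitting the final subspaces take time $(N+D)\,\mathrm{poly}(Kd)$. The other steps were bounded above.
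\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:merge}]
Replacing subspaces by their sum increases neither the cost nor the total dimension. Given a $(Kd',d')$-family, merge two members whenever their dimensions sum to at most $d'$. If $m\ge2$ members remain, their average dimension exceeds $d'/2$, so $m<2K$. Alternatively, place each member in turn in the lightest of $K$ groups. That group has total dimension at most $d'$ beforehand, and at most $2d'$ afterwards. Take $d'=(1+\varepsilon)d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:excess}]
Construct projectors $\mb Q_k$ as in \eqref{eq:Q} from an optimal family for $\X$, and put $\mb Q:=\sum_k\mb Q_k$. Let $\bm v_1,\dots,\bm v_N$ be an orthonormal basis of right singular vectors of $\X$. Set $z_j:=\|(\I-\mb Q)\bm v_j\|^2$ and $w:=\sum_{j\le r}z_j$. Then $w=\|\A(\I-\mb Q)\|_F^2\ge\OPT(\A)$. Since $\mb Q$ has rank at most $r$, we have $\sum_{j>r}(1-z_j)\le w$. Hence
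\[
\OPT(\X)\ge\sum_j\sigma_j^2z_j\ge\tau+(\sigma_r^2-\sigma_{r+1}^2)\,w .
\]
The output subspaces may be taken in the range of $\X_r$, so $\cost(\X,\hat{\mathcal F})\le\tau+\sigma_1^2f(\A)^2$. Apply \eqref{eq:f} and Proposition~\ref{prop:white}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For (a) and (b), take a graph from Lemma~\ref{lem:sse} with $r$ vertices and $m$ ordered adjacent pairs, and let $d=r/K$. For each such pair $(u,v)$, include in $\X$ the columns $\bm e_u+\bm e_v$, $\bm e_u-\bm e_v$ and $2\bm e_u$. By regularity, $\X\X^\top=(8m/r)\I$, so $\kappa=1$.

In the Yes case, use the coordinate subspaces of the $K$ vertex sets. A pair inside one set costs nothing, and each of the at most $2\xi m$ other pairs costs $2$. Thus $\OPT_\perp(\X)\le4\xi m$.

(a) Choose $\xi=8\log(120s)/\log K<1$ and $\gamma=1/(8K)$. In the No case, consider any $(sr,sd)$-family. As in Corollary~\ref{cor:merge}, merge it into fewer than $2K$ subspaces of dimension at most $sd$, with projectors $\bm\Pi_k$. The sets $\mathcal T_k:=\{u:[\bm\Pi_k]_{uu}>1/15\}$ satisfy $\mu(\mathcal T_k)\le15s/K\le K^{-1/2}$. The fraction of pairs lying inside some $\mathcal T_k$ is therefore at most
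\[
2K\big((15s/K)^{1+\xi/4}+\gamma\big)\le30sK^{-\xi/8}+\tfrac14=\tfrac12 .
\]

If a nonzero vector $\bm e_u\pm\bm e_v$ is within $30^\circ$ of subspace $k$, then $\bm e_u$ and $\bm e_v$ are within $75^\circ$ of it. As $\cos^275^\circ>1/15$, both $u$ and $v$ then lie in $\mathcal T_k$. So for every pair inside no $\mathcal T_k$, the two columns $\bm e_u\pm\bm e_v$ together cost at least $4\sin^230^\circ=1$. The total cost is at least $m/2$. The two cases thus differ by a factor $1/(8\xi)=\log K/(64\log(120s))$, which proves (a).

(b) Take $K=2$ and $\gamma=\xi$. Suppose that, in the No case, an $(r,d)$-family has cost $zm$. After rescaling $\X$, Proposition~\ref{prop:white} supplies a measurement whose error on $\X$ is at most $2zm$. The sets $\mathcal T_k:=\{u:[\mb E_k]_{uu}\ge0.99\}$ are disjoint, and $\mu(\mathcal T_k)<0.51$ because $\tr\mb E_k\le r/2$.

If $u$ belongs to no $\mathcal T_k$, each column $2\bm e_u$ has error at least $0.04$. If $u$ and $v$ belong to different sets, every $\mb E_k$ has a diagonal entry at most $0.01$ at $u$ or at $v$. The column $\bm e_u+\bm e_v$ then has error at least $2-1.1^2$. Thus the sets miss an $\mathcal O(z)$ fraction of the vertices, and an $\mathcal O(z)$ fraction of the pairs join different sets.

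If $z$ is below an absolute constant, some union $\mathcal T$ of these sets has $\mu(\mathcal T)\in[0.2,0.6]$, and it satisfies $\mu(\mathcal T)-\pi(\mathcal T)=\mathcal O(z)$. In the No case this difference is $\Omega(\sqrt\xi)-\xi$. Hence $z=\Omega(\sqrt\xi)$ for small $\xi$. The two cases differ by a factor $\Omega(\xi^{-1/2})$, which exceeds $C$ when $\xi$ is small enough.

(c) There is $\varepsilon_1>0$ for which it is NP-hard to approximate within $1+\varepsilon_1$ the least number of lines covering given integer points in the plane~\cite{BHN,DJ}. Put $\varepsilon_0:=\min(\varepsilon_1/2,1/3)$. By trying all values, the optimum $K$ may be assumed known. By exhaustive search over small covers, it may be assumed that $K\ge\max(2,2/\varepsilon_1)$.

Append a coordinate $1$ to each point, and let $\mb W$ be the resulting integer matrix with three rows. Put $B:=\|\mb W\|_F$, $d=2$ and $r=2K$, and let $\X$ be block diagonal with blocks $\mb W$ and $t\I_r$, where $0<t<1$. Then $\kappa\le B^2/t^2$ and $\OPT(\X)\le2Kt^2$. A family as in (c) has cost at most $2K^2B^2t^{2\gamma}$. This is less than $B^{-4}$ for a suitable rational $t$ with polynomially many bits.

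Assign the columns of $\mb W$ to their nearest subspaces. For a cluster $\mb W_k$, the nonzero eigenvalues of $\mb W_k\mb W_k^\top$ are at most $B^2$, and their product is a positive integer. Each is therefore at least $B^{-4}$. It follows that the rank of every cluster is at most the dimension of its subspace, which is at most $2$. A cluster of rank $2$ lies on a line. Clusters of rank $1$ are single points and can be covered in pairs. The points are thus covered by at most $(1+\varepsilon_0)K+1\le(1+\varepsilon_1)K$ lines.
\end{proof}

\end{document}
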